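# Tomography of phase-diffused Gaussian states without an error floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase noise turns a Gaussian state into a non-Gaussian mixture, so a Gaussian reconstruction has an error that no amount of data removes. We show that the mixture itself can be learned efficiently. Let an unknown $n$-mode Gaussian state with mean photon number at most $E$ per mode undergo normally distributed phase noise, with unknown correlations and variances at most $\nu$. We prove that heterodyne moments up to a universal order control the trace distance between such states linearly. We give a polynomial-time algorithm that reaches error $\varepsilon$ from $\mathrm{poly}(n,E,e^\nu)/\varepsilon^2$ samples, without purity or genericity assumptions. The admissible noise is optimal: assuming the hardness of Learning With Errors, the model cannot be fitted in polynomial time once $\nu=\omega(\log n)$. We also recover the noiseless state efficiently under weak symmetric phase noise of unknown distribution, where learning the noisy state can require exponentially many copies.

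## I. Introduction

Gaussian states are the standard resource of continuous-variable quantum optics, and their tomography is now well understood. Their first two moments control the trace distance [1–3], and optimal sample complexities are known for collective measurements [4] and heterodyne detection [5].

A laboratory source, however, has phases that fluctuate between runs. The usual model is phase diffusion, in which the phases are normally distributed [6–8]. Swain, Ralph, Eisert and Walk [9] analysed Gaussian tomography under phase noise. Their error bound contains the distance $\delta_{\rm NG}$ from the noisy state to the Gaussian state with the same first two moments. This term does not decrease with the sample size, and they ask what it would cost to reduce it. For many modes the question is unavoidable. For a product of $n$ identical phase-diffused coherent states, $\delta_{\rm NG}$ tends to one exponentially in $n$ at any fixed nonzero amplitude and noise.

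Here we answer the question for phase diffusion with arbitrary correlations. The error floor can be removed at polynomial cost, using the same measurements and without knowing the state or the noise parameters. This remains possible up to phase variance $O(\log n)$, and becomes cryptographically hard beyond it.

## II. Bound for phase-diffused Gaussian states

### A. Setting considered

Let $U_\phi=\exp(i\sum_j\phi_ja_j^\dagger a_j)$. For a real $n\times n$ matrix $\Gamma\succeq0$, the phase diffusion channel is
$$
\mathcal P_\Gamma(\rho)=\mathbb E_{\phi\sim\mathcal N(0,\Gamma)}\,U_\phi\rho U_\phi^\dagger .
$$
We write $\mathcal S(n,E,\nu)$ for the set of states $\mathcal P_\Gamma(\rho_{\rm G})$ with $\rho_{\rm G}$ Gaussian, $\operatorname{Tr}(\rho_{\rm G}a_j^\dagger a_j)\le E$ and $\Gamma_{jj}\le\nu$ for all $j$. The input may be mixed, displaced and entangled. Mean phase offsets and losses on individual modes can be absorbed into it. Throughout the main text,
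$$
L=2n(E+1)e^{\nu+1},\qquad D_{\rm tr}(X,Y)=\tfrac12\|X-Y\|_1 .
$$

### B. Preliminaries

Heterodyne detection returns $z\in\mathbb C^n$, whose density is the Husimi function $\pi^{-n}\langle z|\rho|z\rangle$. For $\alpha=(\alpha^+,\alpha^-)\in\mathbb N_0^{2n}$, put
$$
z^\alpha=\prod_jz_j^{\alpha_j^+}\bar z_j^{\alpha_j^-},\qquad M_\alpha(\rho)=\mathbb E z^\alpha,\qquad q_\alpha=\alpha^+-\alpha^- .
$$
We call $q_\alpha$ the *charge*. Any phase noise multiplies $M_\alpha$ by $c(q_\alpha)$, where $c(k)=\mathbb Ee^{ik\cdot\phi}$. For diffusion, $c(k)=e^{-\Gamma(k,k)/2}$, with $\Gamma(k,k')=k^{\rm T}\Gamma k'$.

The *moment series* of $\rho$ is $\sum_\alpha M_\alpha\xi^\alpha/\alpha!$, in $2n$ variables $\xi_j^\pm$. For a Gaussian state it equals $e^f$, where
$$
f(\xi)=\sum_{1\le|u|\le2}g_u\xi^u .
$$
The coefficients $g_u$ are affine coordinates for the mean and covariance matrix, and we denote the state by $\rho_f$. The letter $u$ always indexes a monomial of degree one or two.

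For any real symmetric $\Delta$, let $T_\Delta$ multiply $\xi^\alpha$ by $e^{-\Delta(q_\alpha,q_\alpha)/2}$. Then $\mathcal P_\Gamma(\rho_f)$ has moment series $T_\Gamma e^f$.

For a polynomial $P(\xi)$, define $P[\rho_f]$ by substituting the commuting maps
$$
\xi_j^+\mapsto[a_j^\dagger,\,\cdot\,],\qquad \xi_j^-\mapsto[\,\cdot\,,a_j].
$$
They act on Husimi functions as $-\partial_{z_j}$ and $-\partial_{\bar z_j}$, so $P[\rho_f]$ has moment series $Pe^f$. We write $\|P\|$ for the sum of the absolute values of the coefficients, and $[F]_{\le r}$ for truncation to degree $r$.

### C. Main results

In the following statements, $R$ and $C$ are universal constants and $\varepsilon,\delta\in(0,1)$.

**Theorem 1 (Trace-distance bound without an approximation term).** *For all $\varrho,\varrho'\in\mathcal S(n,E,\nu)$,*
$$
D_{\rm tr}(\varrho,\varrho')\le L^C\max_{|\alpha|\le R}\,|M_\alpha(\varrho)-M_\alpha(\varrho')| .
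$$

This cannot be proved by inverting the map from parameters to moments. The matrix $\Gamma$ need not be identifiable, and $f$ is not a Lipschitz function of the noisy state (Sec. V).

The proof in Appendix B has three steps. First, reweighting the outcomes by their intensities separates the Gaussian state from the noise. Second, real algebraic geometry makes this separation quantitative on any four modes. Third, a graph expansion shows that the remaining parameter ambiguity changes the $n$-mode state essentially by a polynomial of bounded degree. The moments determine that polynomial linearly.

**Theorem 2 (Efficient heterodyne reconstruction).** *Let $\varrho\in\mathcal S(n,E,\nu)$ be unknown. From*
$$
N=\lceil L^C\varepsilon^{-2}\ln(2/\delta)\rceil
$$
*heterodyne samples, in classical time $\mathrm{poly}(L,1/\varepsilon,\ln(2/\delta))$, Algorithm 1 finds a Gaussian state $\rho_{\hat f}$, a matrix $\hat\Gamma\succeq0$ and a polynomial $\hat P$ of degree at most $R$ such that, with probability at least $1-\delta$,*
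$$
D_{\rm tr}\big(\varrho,\mathcal P_{\hat\Gamma}(\hat P[\rho_{\hat f}])\big)\le\varepsilon .
$$
*With $N=\lceil(L/\varepsilon)^C\ln(2/\delta)\rceil$ samples, the same guarantee holds for the physical state $\mathcal P_{\hat\Gamma}(\rho_{\hat f})\in\mathcal S(n,E+1,\nu+1)$.*

The first estimate is Hermitian with unit trace and predicts every measurement probability to within $\varepsilon$, although it need not be positive. Its rate $\varepsilon^{-2}$ is optimal already for coherent states.

Recovering the input state requires no parametric noise model.

**Theorem 3 (Recovery of the noiseless state).** *Let an $n$-mode Gaussian state with mean photon number at most $E$ per mode undergo phase noise of unknown joint distribution. Assume that $c(k)$ is real and at least $v>0$ for all integer vectors with $\|k\|_1\le2$. Then the Gaussian state can be learned to trace distance $\varepsilon$, with probability at least $1-\delta$, using $\mathrm{poly}(n,E,1/v,1/\varepsilon,\ln(2/\delta))$ heterodyne samples and time.*

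Since $\cos x\ge1-x^2/2$, the assumption holds with $v=1/2$ for every distribution invariant under $\phi\mapsto-\phi$ with $\mathbb E\phi_j^2\le1/4$. Theorems 2 and 3 are proved in Appendix C.

For the converse we use decisional Learning With Errors (LWE) in the following form.

**LWE assumption.** There are moduli $Q\in[d^4,2d^4]$ and distributions of secrets $s\in\mathbb Z^d$, with $\|s\|_2\le d^2$, for which no polynomial-time quantum algorithm distinguishes, with constant advantage, samples
$$
(a,\ b=a\cdot s+e \bmod 2\pi),\qquad a\text{ uniform in }\tfrac{2\pi}{Q}\mathbb Z_Q^d,\quad e\sim\mathcal N(0,d^{-2}),
$$
from samples in which $b$ is independent and uniform.

This is the short-secret form of LWE. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [10–12].

**Theorem 4 (Computational threshold).** *Assume LWE. Fix $c\ge1$, let $E=n^{c+8}$ and let $\nu=\nu(n)\ge1$. No polynomial-time quantum algorithm using $o(e^{\nu/20}/n)$ copies of an unknown $\varrho\in\mathcal S(n,E,\nu)$ finds, with probability at least $2/3$, a Gaussian state $\rho_{\hat f}$ and a matrix $\hat\Gamma\succeq0$ with $\hat\Gamma_{jj}\le n^c$ such that*
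$$
D_{\rm tr}\big(\varrho,\mathcal P_{\hat\Gamma}(\rho_{\hat f})\big)\le1/10 .
$$
*This holds even for a known coherent input and collective measurements.*

The proof is in Appendix D. At polynomial energy, the model can thus be fitted in polynomial time when $\nu=O(\log n)$, and cannot when $\nu=\omega(\log n)$.

The obstruction is purely computational. By Lemma 5 below, the state is $\mathrm{poly}(n,E)$-Lipschitz in $(f,\Gamma)$. The class therefore has an $\varepsilon$-net of size $M$ with $\ln M=O(n^2\ln[n(E+2)(\nu+2)/\varepsilon])$. Quantum hypothesis selection [13] finds a net point within $O(\varepsilon)$ of the state using $\mathrm{poly}(\ln M,1/\varepsilon)$ copies.

## III. Reconstruction from heterodyne data

**Algorithm 1.** The inputs are $n,E,\nu$, a moment accuracy $\eta$ and the samples.

1. Estimate every $M_\alpha$ with $|\alpha|\le R$ by a median of means $\hat M_\alpha$. Use $\hat M_0=1$, and conjugate estimates for conjugate monomials.
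2. For each set $S$ of $\min(4,n)$ modes, enumerate a fine grid of parameters $(f_S,\Gamma_S)$. Retain the points whose moments on $S$, up to order $R$, are within $2\eta$ of the estimates.
3. Read each entry of the mean and covariance matrix from a retained point. Add the smallest nonnegative multiple of the identity that makes the covariance physical. This defines $\hat f$.
4. For each pair $u,u'$, choose $S$ containing their modes. Let $I_{uu'}$ be the interval spanned by the retained values of $\Gamma_S(q_u,q_{u'})$, widened by $2\eta$ on each side. Solve the semidefinite feasibility problem
$$
\hat\Gamma\succeq0,\qquad\hat\Gamma_{jj}\le\nu+1,\qquad\hat\Gamma(q_u,q_{u'})\in I_{uu'} .
$$
5. Return $\hat f$, $\hat\Gamma$ and
$$
\hat P=\Big[e^{-\hat f}\,T_{-\hat\Gamma}\sum_{|\alpha|\le R}\hat M_\alpha\frac{\xi^\alpha}{\alpha!}\Big]_{\le R}.\tag{1}
$$

Step 4 uses intervals because the data constrain different combinations of noise parameters very unequally. A two-mode squeezed vacuum, for example, is sensitive only to $\phi_1+\phi_2$. Step 5 is a correction of Edgeworth type, which restores the rate $N^{-1/2}$ even though the parameters converge more slowly.

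## IV. Comparison with existing results

The guarantees for approximately Gaussian states in Refs. [1,9] retain the term $\delta_{\rm NG}$. Agnostic Gaussian tomography [14] also returns a Gaussian hypothesis, and so also has an error floor. Theorem 2 has none, and keeps the accuracy exponent of Ref. [9].

The certificate for $\delta_{\rm NG}$ in Ref. [9] requires a specified model and a Fock-space computation of dimension $\binom{n+K}{n}$ at cutoff $K$. Taking $\varrho'$ in Theorem 1 to be the moment-matched Gaussian state bounds $\delta_{\rm NG}$ by polynomially many measurable moments. The only promise needed is $\varrho\in\mathcal S(n,E,\nu)$. Without a structural promise, testing the Gaussianity of mixed states takes exponentially many copies [15].

### A. Relation to other non-Gaussian learning results

Polynomial sample bounds are known for pure states with few non-Gaussian gates [1], Gaussian transforms of Fock states [16] and pure Gaussian-entanglable states [17]. The states considered here are mixed, and the noise may act on every mode.

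Intensity correlations have been used to reconstruct Gaussian states [18]. Gaussian states have also been fitted to photon counts, with a local guarantee for the count distribution [19]. Our guarantees are global and concern the full density operator.

### B. Relation to classical methods

Belkin and Sinha [20] used Hilbert's basis theorem, quantifier elimination and low-dimensional marginals to obtain polynomial rates from identifiability. We adopt that strategy. By itself it gives only Hölder bounds. The additional ingredients here are the identifiability lemmas, the asymmetric estimate (B3), and its conversion into a linear trace-norm bound by a Mayer-type expansion.

Theorem 4 builds on lattice-based hardness results for Gaussian mixtures [21,22]. The smoothing of LWE samples onto a torus follows Ref. [22], and the powers-of-two basis is the gadget of Ref. [23].

## V. Examples: the costs of learning the noisy and noiseless states

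*The noiseless state can be harder to learn.* On two modes, take
$$
f_x=\sum_{j=1}^2(\xi_j^++\xi_j^-+2\xi_j^+\xi_j^-)+x(\xi_1^+-\xi_1^-)(\xi_2^+-\xi_2^-),\qquad
\Gamma_x=\begin{pmatrix}1&x\\x&1\end{pmatrix}.
$$
For small $x$, the input is a weakly correlated pair of displaced thermal modes. The two contributions to $\partial_x(T_{\Gamma_x}e^{f_x})$ cancel at $x=0$, by Eq. (A2). The family $\varrho_x=\mathcal P_{\Gamma_x}(\rho_{f_x})$ is smooth in trace norm by Lemma 5 and its proof, so
$$
D_{\rm tr}(\varrho_x,\varrho_{-x})=O(|x|^3),\qquad D_{\rm tr}(\rho_{f_x},\rho_{f_{-x}})=\Omega(|x|).
$$
Recovering the input therefore requires $\Omega(\varepsilon^{-3})$ copies, whereas $O(\varepsilon^{-2})$ suffice for the output.

*The noisy state can be exponentially harder to learn.* Take $n$ coherent states of unit amplitude. For a small constant $c>0$, choose $K=\lfloor e^{cn}\rfloor$ vectors in $\{\pm\frac12\}^n$ which, together with their negatives, have pairwise Hamming distance at least $n/4$. Random vectors suffice. The Gram matrix of the $2K$ rotated states is within $o(1)$ of the identity in operator norm.

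Learning their symmetric mixtures is thus at least as hard as learning a distribution on $K$ symbols, which takes $\Omega(K)$ samples. All these noise distributions satisfy the assumption of Theorem 3. In particular, Theorem 2 cannot extend to arbitrary phase noise.

## VI. Discussion and conclusion

Phase diffusion can move a multimode state far from its Gaussian reference while leaving it efficiently learnable. Moments of bounded order take over the role of the covariance matrix, and efficient model fitting ends at logarithmic phase variance.

The proof does not give numerical values for $R$ and $C$, so Algorithm 1 establishes polynomial complexity and is not yet a practical protocol. The hard instances use bright light and correlated phases. Heralded unitary averaging [8,9], which also randomises the squeezing, lies outside our model. Finding small explicit exponents and treating such amplitude fluctuations are natural next steps.

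## Appendix A: Conventions and operator estimates

In Appendices A–C, $L\ge2$ bounds the number of modes and the mean photon number per mode. We write $x\lesssim y$ if $x\le L^cy$ for a universal $c$. All polynomial degrees are bounded by universal constants. In particular $\|f\|\lesssim1$, and bounds on individual coefficients and on $\|\cdot\|$ are interchangeable.

Given $f$ and $\Delta$, put $J_j=\xi_j^+\partial_{\xi_j^+}-\xi_j^-\partial_{\xi_j^-}$ and
$$
\mathcal AP=e^{-f}\,\partial_tT_{t\Delta}(Pe^f)\big|_{t=0}
=-\frac12\sum_{j,l}\Delta_{jl}\big(J_j+(J_jf)\big)\big(J_l+(J_lf)\big)P.\tag{A1}
$$
This map never lowers the degree of a monomial and raises it by at most four. We also record
$$
\mathcal A1=-\frac12\sum_ug_u\Delta(q_u,q_u)\xi^u-\frac12\sum_{u,u'}g_ug_{u'}\Delta(q_u,q_{u'})\xi^{u+u'}.\tag{A2}
$$

**Lemma 5.** *Let $\rho_f,\rho_{f'}$ be Gaussian states.*

*(a) $\|P[\rho_f]\|_1\lesssim\|P\|$.*

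*(b) For fixed $k\ge1$ and $W=P\sum_{i<k}(f-f')^i/i!$,*
$$
\|P[\rho_f]-W[\rho_{f'}]\|_1\lesssim\|P\|\,\|f-f'\|^k .
$$

*(c) If $\Gamma,\Gamma'\succeq0$, $\Delta=\Gamma-\Gamma'$, and $P_t$ is a smooth family of polynomials, then*
$$
\|\mathcal P_\Gamma(P_0[\rho_f])-\mathcal P_{\Gamma'}(P_1[\rho_f])\|_1\lesssim\sup_{0\le t\le1}\|\partial_tP_t-\mathcal AP_t\| .
$$

*Proof.* Each monomial expands into boundedly many terms $X\rho_fY$, where $X,Y$ are words in ladder operators. Hölder's inequality gives
$$
\|X\rho_fY\|_1^2\le\operatorname{Tr}(X\rho_fX^\dagger)\operatorname{Tr}(Y^\dagger\rho_fY),
$$
which is $\lesssim1$ by Wick's theorem. This proves (a).

The path $f_t=f'+t(f-f')$ consists of physical states obeying the photon bound, by convexity. Along it, $\partial_tP[\rho_{f_t}]=(P(f-f'))[\rho_{f_t}]$. Taylor's formula and (a) give (b). Similarly,
$$
\partial_t\,\mathcal P_{\Gamma-t\Delta}(P_t[\rho_f])=\mathcal P_{\Gamma-t\Delta}\big((\partial_tP_t-\mathcal AP_t)[\rho_f]\big).
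$$
Here $\Gamma-t\Delta\succeq0$, so the channel contracts the trace norm, and (c) follows.

To justify these identities, write them in integrated form. Both sides have the same moments and Husimi functions with Gaussian tails. Their Husimi functions therefore agree, and hence so do all coherent-state matrix elements. The integrands are uniformly bounded in trace norm, so the estimates follow by duality with compact operators. ∎

## Appendix B: Proof of Theorem 1

### 1. Exact identifiability

We use two standard facts. The exponential of a nonconstant rational function is not algebraic. Exponentials of distinct polynomials without constant term are linearly independent over the polynomials.

**Lemma 6.** *Suppose that $M_\alpha(\rho_{f'})=r_{q_\alpha}M_\alpha(\rho_f)$ whenever $\|q_\alpha\|_1\le2$, where all $r_k>0$ and $r_0=1$. Then $f'=f$.*

*Proof.* It suffices to treat two modes. Let $w\in\mathbb C^2\cong\mathbb R^4$ be the outcome for $\rho_f$, with mean $\mu$ and real covariance $H\succ0$. Primes refer to $\rho_{f'}$. Let $\Pi_j$ project onto mode $j$, and put $\Theta=t_1\Pi_1+t_2\Pi_2$. For small $t$,
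$$
\mathbb Ee^{w^{\rm T}\Theta w/2}=\det(I-H\Theta)^{-1/2}\exp\!\big(\tfrac12\mu^{\rm T}\Theta(I-H\Theta)^{-1}\mu\big).
$$
Only moments of charge zero enter this function, so it is the same for both states. By the first fact, the determinants and the exponents agree separately. The linear terms of the exponent give $|\mu_j'|=|\mu_j|$. Since $\mu_j'$ is a positive multiple of $\mu_j$, we obtain $\mu'=\mu$.

*Diagonal blocks.* The variance $A=\mathbb E|w_j|^2-|\mu_j|^2$ is common to both states. Put $B=\mathbb Ew_j^2-\mu_j^2$. If $\mu_j\ne0$, the factor $r$ for the charge of $w_j$ equals one, and
$$
\mathbb E\,w_j|w_j|^2=|\mu_j|^2\mu_j+2A\mu_j+B\bar\mu_j
$$
gives $B'=B$. If $\mu_j=0$, then $B'$ is a positive multiple of $B$, and $\mathbb E|w_j|^4=2A^2+|B|^2$ gives $B'=B$.

*Off-diagonal block.* If this block vanishes for both states, we are done. Otherwise assume, by symmetry, that it is nonzero in $H$.

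Reweighting by $e^{w^{\rm T}\Theta w/2}$ gives a Gaussian law with covariance $H_t=(H^{-1}-\Theta)^{-1}$ and mean $\mu_t=H_tH^{-1}\mu$. Its moments $\mathbb E_t$ are rational in $t$, and we continue them rationally. The ratios
$$
\gamma_+=\frac{|\mathbb E_tw_1w_2|^2}{\mathbb E_t|w_1|^2\,\mathbb E_t|w_2|^2},\qquad
\gamma_-=\frac{|\mathbb E_tw_1\bar w_2|^2}{\mathbb E_t|w_1|^2\,\mathbb E_t|w_2|^2}
$$
satisfy $\gamma_\pm'=r_{(1,\pm1)}^2\gamma_\pm$ identically.

The matrices $H^{-1}-s\Pi_1$ and $H'^{-1}-s\Pi_1$ have the same characteristic polynomial for all $s$. Fix an $s$ at which the number of distinct eigenvalues is maximal, so that eigenvalues and eigenprojections are smooth nearby. Differentiating the eigenvalue equation shows that every eigenvector $x$ for $\lambda(s)$, of either matrix, satisfies
$$
|x_1|^2=\beta|x|^2,\qquad\beta=-d\lambda/ds .
$$
Since $H^{-1}$ does not commute with $\Pi_1$, some eigenvalue has $0<\beta<1$.

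Take $\Theta=s\Pi_1+\tau I$ and let $\tau$ tend to this eigenvalue. The matrix $H_t+\mu_t\mu_t^{\rm T}$, divided by its trace, tends to a normalised projector onto a nonzero subspace $V$ of the eigenspace. Indeed, $V$ is spanned by the projection of $H^{-1}\mu$ onto the eigenspace if that projection is nonzero, and is the whole eigenspace otherwise.

On $V$, the ratio $|x_2|/|x_1|$ is a positive constant. Thus $V$ is a real line, a graph $x_2=\kappa x_1$, or a graph $x_2=\kappa\bar x_1$. Accordingly, $(\gamma_+,\gamma_-)$ tends to $(1,1)$, $(0,1)$ or $(1,0)$. The primed ratios also tend to one of these three pairs. Hence $r_{(1,\pm1)}=1$ for at least one sign, and one of the two cross moments agrees. Wick's identity
$$
\operatorname{Cov}(|w_1|^2,|w_2|^2)=|\mathbb Ew_1w_2|^2+|\mathbb Ew_1\bar w_2|^2-2|\mu_1\mu_2|^2
$$
shows that the other agrees in modulus. Positivity of $r$ then gives equality. ∎

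**Lemma 7.** *If Gaussian states satisfy $e^{f'}=T_\Delta e^f$, then $f'=f$, and $\Delta(q_u,q_{u'})=0$ whenever $g_ug_{u'}\neq0$.*

*Proof.* Lemma 6 gives $f'=f$. Hence $\Delta(q_\alpha,q_\alpha)=0$ whenever $M_\alpha(\rho_f)\ne0$.

Let $X=w^u$ and $Y=w^{u'}$ have nonzero means. We claim that $\mathbb EX^iY^j\neq0$ for some $i,j\ge1$. Otherwise, near the origin,
$$
Z(s,t):=\mathbb Ee^{sX+tY}=A(s)+B(t)-1,
$$
where $A(s)=Z(s,0)$ and $B(t)=Z(0,t)$ are nonconstant. Gaussian integration gives $Z=W^{-1/2}e^{h}$, with $W$ polynomial and $h$ rational. The logarithmic derivatives $\partial_sA/Z$ and $\partial_sA/A$ are therefore rational, and so is $Z/A=1+(B-1)/A$.

It follows that $B$, $A$ and $Z$ are rational. Thus $h$ is constant and $1/Z$ is a polynomial. Letting $s\to\infty$ at a generic $t$ gives $Z\to0$ and $A\to0$. Hence $B\equiv1$, a contradiction.

The quadratic form $\Delta$ thus vanishes at $q_u$, $q_{u'}$ and $iq_u+jq_{u'}$. So $\Delta(q_u,q_{u'})=0$ whenever $M_uM_{u'}\ne0$. Finally, if $g_u\ne0$ but $M_u=0$, then $w^u$ is a product of two variables with nonzero means, and $q_u$ is the sum of their charges. Bilinearity completes the proof. ∎

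### 2. Stability on four modes

**Lemma 8.** *Let $K_L$, $L\geq2$, be an increasing semialgebraic family of subsets of a fixed Euclidean space. Let $a,b\ge0$ be semialgebraic functions with $b\lesssim1$ on $K_L$. Suppose that, for each $L$, every sequence in $K_L$ with $a\to0$ has $b\to0$. Then $b^p\lesssim a$ on $K_L$ for some integer $p$ independent of $L$.*

*Proof.* The function
$$
h(L)=\inf\big(\{a(x):x\in K_L,\ b(x)\ge1/L\}\cup\{1\}\big)
$$
is positive and nonincreasing. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is polynomially bounded at infinity [24, Sec. 2.6]. Applying this to $1/h$ gives $h(L)\ge L^{-p}$ for all $L\ge2$ and some $p$.

If $x\in K_L$ and $b(x)>0$, use this bound at $\max(L,1/b(x))$. It gives $a(x)\ge\min(1/L,b(x))^p\gtrsim b(x)^p$. ∎

**Proposition 9.** *There are universal integers $R_0$ and $p$ with the following properties for all Gaussian states $\rho_f,\rho_{f'}$.*

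*(i) Let $r_0=1$ and $r_k\in[L^{-4},L^4]$. If $|M_\alpha(\rho_{f'})-r_{q_\alpha}M_\alpha(\rho_f)|\le\eta$ whenever $|\alpha|\le R_0$ and $\|q_\alpha\|_1\le2$, then*
$$
\|f-f'\|\lesssim\eta^{1/p}.\tag{B1}
$$

*(ii) Let $\Delta$ be real symmetric with $|\Delta_{jl}|\le2\ln L$, and suppose*
$$
|M_\alpha(\rho_{f'})-e^{-\Delta(q_\alpha,q_\alpha)/2}M_\alpha(\rho_f)|\le\eta\qquad(|\alpha|\le R_0).\tag{B2}
$$
*Then (B1) holds and, for all $u,u'$,*
$$
|g_u|\,\big(|g_{u'}|\,|\Delta(q_u,q_{u'})|\big)^p\lesssim\eta.\tag{B3}
$$

It is essential below that $|g_u|$ appears in (B3) to the first power.

*Proof.* Each coefficient in (B1), and each inequality (B3), involves at most four modes. Passing to marginals, assume $n\le4$. Consider three systems of coefficient equations: the hypothesis of Lemma 6, the identity $e^{f'}=T_\Delta e^f$, and
$$
P'e^f=T_\Delta(Pe^f),\qquad\deg P,\deg P'\le2.\tag{B4}
$$
They are polynomial in finitely many real variables, namely the $r_k$, the $e^{\pm\Delta_{jl}/2}$, and the real and imaginary parts of the coefficients of $f,f',P,P'$. By Hilbert's basis theorem, there is an $R_0$ such that in each system the equations of degree at most $R_0$ in $\xi$ imply all the others.

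For fixed $L$, the admissible parameters form a compact set. Part (i) therefore follows from Lemmas 6 and 8, with $a$ the largest moment error and $b=\|f-f'\|$. It also gives (B1) under assumption (B2).

For (B3), let $\eta$ denote the largest error in (B2). We apply Lemma 8 on the set where $g_u\ne0$, with
$$
a=\eta/|g_u|,\qquad b=|g_{u'}|\,|e^{\Delta(q_u,q_{u'})}-1| .
$$
These functions are semialgebraic in the variables above, and $|\Delta(q_u,q_{u'})|\lesssim|e^{\Delta(q_u,q_{u'})}-1|$. It remains to exclude, at fixed $L$, a sequence with $a\to0$ and $b$ bounded away from zero.

Pass to a convergent subsequence, with $\Delta\to\Delta_*$. Since $\eta\to0$, Lemma 7 shows that $f$ and $f'$ have a common limit $f_*$. It also shows that $\Delta_*$ vanishes on $\Lambda\times\Lambda$, where $\Lambda$ is spanned by the charges occurring in $f_*$. The lower bound on $b$ implies that $\xi^{u'}$ occurs in $f_*$, and that the linear functional
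$$
\lambda(k)=\Delta_*(k,q_{u'})
$$
satisfies $\lambda(q_u)\ne0$. Note that $\lambda$ vanishes on $\Lambda$.

Split $f=f_0+f_1$, where $f_1$ collects the monomials whose charge has $\lambda\ne0$. Split $f'$ likewise. Then $\gamma=\|f_1\|+\|f_1'\|$ tends to zero. Since $\gamma\ge|g_u|$, also $\eta/\gamma\to0$. Keeping only the charges with $\lambda\neq0$ in (B2) gives
$$
\big[f_1'e^{f_0'}-T_\Delta(f_1e^{f_0})\big]_{\le R_0}=O(\eta+\gamma^2).
$$
Divide by $\gamma$ and pass to a further subsequence. We obtain (B4) for $f_*$ and $\Delta_*$, through degree $R_0$ and hence in every degree. Here $\|P\|+\|P'\|=1$, and every monomial of $P$ has $\lambda\ne0$.

For such a monomial $\xi^\alpha$, the vanishing of $\Delta_*$ on $\Lambda\times\Lambda$ gives
$$
T_{\Delta_*}(\xi^\alpha e^{f_*})=e^{-\Delta_*(q_\alpha,q_\alpha)/2}\,\xi^\alpha e^{f_\alpha},
$$
where $f_\alpha$ is obtained from $f_*$ by multiplying each term of charge $k$ by $e^{-\Delta_*(q_\alpha,k)}$. The coefficient of $\xi^{u'}$ changes, so $f_\alpha\ne f_*$. Linear independence of exponentials forces $P'=0$. Since $T_{\Delta_*}$ is injective, also $P=0$. This is a contradiction. ∎

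### 3. From four modes to $n$ modes

Set $d_0=2p^2+2p+2$ and $R=\max(R_0,\,d_0+4+2p)$.

**Lemma 10.** *Suppose $\eta\le1$, $|\Delta_{jl}|\le2\ln L$, and (B3) holds for all $u,u'$. For $t\in[0,1]$, let $F_t=e^{-f}T_{t\Delta}e^f$. Its coefficients of degree at most $R$ are $\lesssim1$, and those of degree between $d_0$ and $R$ are $\lesssim\eta$.*

*Proof.* Write $\tilde f=T_{t\Delta}f=\sum_u\tilde g_u\xi^u$ and $h_{uu'}=e^{-t\Delta(q_u,q_{u'})}-1$. Then $|\tilde g_u|\lesssim|g_u|$ and $|h_{uu'}|\lesssim|\Delta(q_u,q_{u'})|\lesssim1$. Expanding $e^f$ gives
$$
T_{t\Delta}e^f=\sum_r\frac1{r!}\sum_{u_1,\dots,u_r}\prod_i\tilde g_{u_i}\xi^{u_i}\prod_{i<j}(1+h_{u_iu_j}).
$$
Expand the last product over graphs on $\{1,\dots,r\}$. The isolated vertices sum to $e^{\tilde f}$, so
$$
F_t=e^{\tilde f-f}\sum_r\frac1{r!}\sum_G\sum_{u_1,\dots,u_r}\prod_i\tilde g_{u_i}\xi^{u_i}\prod_{ij\in G}h_{u_iu_j},
$$
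where $G$ has no isolated vertices. Boundedly many terms contribute to a given coefficient of degree at most $R$, and each is $\lesssim1$.

A term of degree at least $d_0$ has at least $p+1$ factors from $\tilde f-f$, or has $r\ge p^2$. In the first case it is $\lesssim\eta$, because (B3) with $u'=u$ gives
$$
|\tilde g_u-g_u|\lesssim|g_u\Delta(q_u,q_u)|\lesssim\eta^{1/(p+1)}.\tag{B5}
$$

In the second case, take a minimal edge cover of $G$. It is a disjoint union of stars, each with at least one leaf. Bound the factors of all other edges by $\lesssim1$. A star with centre $u$ and leaves $u_1,\dots,u_k$ has weight
$$
\lesssim|g_u|\prod_{i=1}^k|g_{u_i}\Delta(q_u,q_{u_i})| .
$$
By (B3), this is always $\lesssim\eta^{1/p}$, and it is $\lesssim\eta$ if $k\ge p$. Since $r\ge p^2$, there are at least $p$ stars, or some star has at least $p$ leaves. Either way the term is $\lesssim\eta$. ∎

**Proposition 11.** *Let $\varrho=\mathcal P_\Gamma(\rho_f)$, let $\rho_{\hat f}$ be Gaussian, and let $\Gamma,\hat\Gamma\succeq0$ have diagonal entries at most $\ln L$. Suppose that $\eta\le1$, that $\|f-\hat f\|\lesssim\eta^{1/p}$, and that (B3) holds for $\Delta=\Gamma-\hat\Gamma$. If $|\hat M_\alpha-M_\alpha(\varrho)|\le\eta$ for $|\alpha|\le R$, then the polynomial (1) satisfies*
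$$
\|\varrho-\mathcal P_{\hat\Gamma}(\hat P[\rho_{\hat f}])\|_1\lesssim\eta .
$$
*Moreover, $\|\varrho-\mathcal P_{\hat\Gamma}(\rho_{\hat f})\|_1\lesssim\eta^{1/(p+1)}$.*

*Proof.* We have $F_0=1$ and $\partial_tF_t=\mathcal AF_t$. Put $P_t=[F_t]_{\le d_0+4}$. Since $\mathcal A$ never lowers degrees, $\mathcal AP_t-\partial_tP_t$ is the part of $\mathcal AP_t$ of degree above $d_0+4$. This part involves only terms of $P_t$ of degree above $d_0$. By (A1) and Lemma 10, its norm is $\lesssim\eta$. Lemma 5(c) yields
$$
\|\varrho-\mathcal P_{\hat\Gamma}(P_1[\rho_f])\|_1\lesssim\eta .
$$
By Lemma 5(b), at a further cost $\lesssim\eta$ we may replace $P_1[\rho_f]$ by $W[\rho_{\hat f}]$, where
$$
W=P_1\sum_{i<p}\frac{(f-\hat f)^i}{i!},\qquad\deg W\le R .
$$

With exact moments, Eq. (1) would give $[e^{f-\hat f}F_1]_{\le R}$. The moment errors change this by $\lesssim\eta$. Furthermore,
$$
e^{f-\hat f}F_1-W=e^{f-\hat f}(F_1-P_1)+P_1\sum_{i\ge p}\frac{(f-\hat f)^i}{i!},
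$$
and both terms are $\lesssim\eta$ through degree $R$. Hence $\|\hat P-W\|\lesssim\eta$, and Lemma 5(a) proves the first bound.

For the second, (A2), (B3) and (B5) give $\|\mathcal A1\|\lesssim\eta^{1/(p+1)}$. Apply Lemma 5(c) with $P_t=1$, and then Lemma 5(b) with $k=1$. ∎

*Proof of Theorem 1.* Write $\varrho=\mathcal P_\Gamma(\rho_f)$ and $\varrho'=\mathcal P_{\Gamma'}(\rho_{f'})$. Let $\eta$ be the largest moment difference, which we may assume is at most one. Dividing each difference by $e^{-\Gamma'(q_\alpha,q_\alpha)/2}\gtrsim1$ gives (B2) for $\Delta=\Gamma-\Gamma'$, with error $\lesssim\eta$.

By Proposition 9, we may apply Proposition 11 with $\hat f=f'$, $\hat\Gamma=\Gamma'$ and $\hat M_\alpha=M_\alpha(\varrho')$. For these data, $\hat P=1$. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $\eta\le L^{-c_0}$ for a large universal $c_0$. The quantities $\mathbb E|z^\alpha|^2$ are unaffected by phase noise and are $\lesssim1$. The median-of-means bound, applied to real and imaginary parts, and a union bound show that $L^{O(1)}\eta^{-2}\ln(2/\delta)$ samples estimate all required moments to within $\eta$, with probability at least $1-\delta$. Condition on this event.

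In step 2, use a cubic grid of mesh $\eta/L^{c_1}$, with $c_1$ large, in the entries of the mean, the covariance and $\Gamma_S$. Restrict it to physical states with at most $L$ photons per mode, and to entries of $\Gamma_S$ of modulus at most $\ln L$. The dimension is constant, so there are $\mathrm{poly}(L/\eta)$ points.

Adding a small multiple of the identity to the true covariance and then rounding gives a physical grid point. The moments are $L^{O(1)}$-Lipschitz in the parameters, so this point is retained. Its values $\Gamma_S(q_u,q_{u'})$ are within $\eta$ of the true ones.

Every retained point has moments within $3\eta$ of the truth, so Proposition 9(ii) applies to it. The covariance assembled in step 3 is therefore within $\lesssim\eta^{1/p}$ of a physical one in operator norm. The added multiple of the identity is no larger. Thus $\|f-\hat f\|\lesssim\eta^{1/p}$, and for large $c_0$ the state $\rho_{\hat f}$ has at most $E+1$ photons per mode.

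The feasible set in step 4 is bounded and contains a ball of radius $\gtrsim\eta$ around $\Gamma+\eta I/10$. The ellipsoid method finds a feasible point in polynomial time. Every feasible point satisfies
$$
|(\Gamma-\hat\Gamma)(q_u,q_{u'})|\le2\eta+\max_{\text{retained}}|(\Gamma-\Gamma_S)(q_u,q_{u'})| ,
$$
and hence satisfies (B3).

Proposition 11 now applies. The choices $\eta=\varepsilon/L^{c_2}$ and $\eta=(\varepsilon/L^{c_2})^{p+1}$, with $c_2$ large, give the two assertions. ∎

*Proof of Theorem 3.* Set $L=2n(E+1)/v$ and estimate the moments as above. For each set of $\min(2,n)$ modes, search a grid of Gaussian states $\rho_{f'}$ and numbers $\tilde c_k\in[v,1]$, with $\tilde c_0=1$, for a point satisfying
$$
|\tilde c_{q_\alpha}M_\alpha(\rho_{f'})-\hat M_\alpha|\le2\eta\qquad(|\alpha|\le R_0,\ \|q_\alpha\|_1\le2).
$$
A grid point near the truth qualifies. Proposition 9(i), with $r_k=c(k)/\tilde c_k$, applies to every qualifying point. Step 3 then gives $\|f-\hat f\|\lesssim\eta^{1/p}$. Lemma 5(b) completes the proof, with $\eta=(\varepsilon/L^{c_2})^p$. ∎

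## Appendix D: Proof of Theorem 4

We convert LWE samples into phase-diffused coherent states, and then use a fitted noise matrix to distinguish the samples from uniform ones. A fitted matrix need not reveal the secret directly. We therefore plant an additional bit that is hidden perfectly when the samples are uniform. Real numbers are discretised, and modes are encoded with a polynomial Fock cutoff, at negligible error.

### 1. Construction

Put $W=1+d^3(2d)^{c/2}$, and let $B=2^\ell$ be the least power of two exceeding $2W$. Set $n=d+\ell+2$, so that $n\le2d$ for large $d$. Let $g=(1,2,\dots,2^\ell)$.

Choose $t\in\{0,B\}$ uniformly, once for all samples. For each sample $(a,b)$, draw $\zeta\sim\mathcal N(0,d^{-6}I_d)$ and independent uniform phases $\phi_*,\psi_1,\dots,\psi_\ell$. Define
$$
\psi_0=-b-t\phi_*-\sum_{i=1}^\ell2^i\psi_i,\qquad\phi=(a+\zeta,\ \phi_*,\ \psi_0,\dots,\psi_\ell).
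$$
Give the learner the coherent state $U_\phi|\sqrt E\rangle^{\otimes n}$. With $k_t=(0,t,g)$, accept if it returns an admissible output within its time bound and
$$
\hat\Gamma_{**}\ge1,\qquad\hat\Gamma(k_t,k_t)\le W^2.\tag{D1}
$$

If $b$ is uniform, the learner's input is independent of $t$. A given $\hat\Gamma$ cannot satisfy (D1) for both values of $t$, since the triangle inequality would give $B\le B\hat\Gamma_{**}^{1/2}\le2W$. The acceptance probability is thus at most $1/2$.

### 2. LWE samples produce phase diffusion

Now let $b=a\cdot s+e$, and put $k=(s,t,g)$. Then $k\cdot\phi=s\cdot\zeta-e$ modulo $2\pi$.

The Fourier coefficients of the law of $\phi$ vanish except at the frequencies $jk+(y,0,0)$, with $j\in\mathbb Z$ and $y\in Q\mathbb Z^d$. There they equal $e^{-A/2}$, where
$$
A=j^2d^{-2}+\|js+y\|_2^2\,d^{-6}.
$$
Since $\|s\|_2\le d^2$, we have $\|y\|_2^2d^{-6}\le2A$. Hence
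$$
A/2\ge j^2/(4d^2)+\|y\|_2^2/(8d^6).
$$
As $Q\ge d^4$, the coefficients with $y\ne0$ sum to $e^{-\Omega(d^2)}$.

The coefficients with $y=0$ belong to the following law: draw a uniform point of the subtorus $\{k\cdot\phi=0\bmod2\pi\}$, and add to $\psi_0$ a centred normal variable of variance $\tau^2=d^{-2}+\|s\|_2^2d^{-6}\le2d^{-2}$. This law is therefore within $e^{-\Omega(d^2)}$ of the law of $\phi$ in total variation.

We next replace the uniform point by a Gaussian one. Let $\mathbf e_i$ be the unit vector of the coordinate $\psi_i$. The lattice $k^\perp\cap\mathbb Z^n$ has a basis consisting of the vectors $2\mathbf e_i-\mathbf e_{i+1}$ for $0\le i<\ell$, followed by $\mathbf e_x-k_x\mathbf e_0$ for each of the other $d+1$ coordinates $x$. Its Gram–Schmidt vectors have squared length at most $5$ in the first group, and at most $1+k_x^2/\|g\|_2^2\le2$ in the second.

Let $\Pi$ project onto $k^\perp$, and expand a sample of $\mathcal N(0,\nu\Pi/2)$ in this basis. Conditionally on the later coefficients, each coefficient is normal with variance at least $\nu/10$. Modulo $2\pi$, it is within $O(e^{-\nu/20})$ of uniform. The sample is thus within $O(ne^{-\nu/20})$ of uniform on the subtorus.

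Consequently, each prepared copy is within $O(ne^{-\nu/20})+e^{-\Omega(d^2)}$ of
$$
\varrho=\mathcal P_\Gamma\big(|\sqrt E\rangle\langle\sqrt E|^{\otimes n}\big)\in\mathcal S(n,E,\nu),\qquad
\Gamma=\tfrac\nu2\Pi+\tau^2\mathbf e_0\mathbf e_0^{\rm T}.
$$
By the bound on the number of copies, the learner returns a $1/10$-approximation of $\varrho$ with probability at least $2/3-o(1)$.

### 3. Every accurate fit passes the test

Heterodyne detection of a coherent state of amplitude $\sqrt E$ gives its phase with a centred error of variance $O(1/E)$. Since $\|k\|_2^2\le nB^2=o(E)$, the state $\varrho$ has
$$
\mathbb Ee^{ik\cdot\arg z}=1-o(1).
$$
For the fitted state this expectation differs by at most $1/5$, and its modulus is at most $e^{-\hat\Gamma(k,k)/2}$. Hence $\hat\Gamma(k,k)\le1$, and
$$
\hat\Gamma(k_t,k_t)^{1/2}\le1+\|s\|_1\,n^{c/2}\le W .
$$

It remains to show that $\hat\Gamma_{**}\ge1$. Under $\varrho$, the outcome $z_*$ lies in the annulus $\big||z_*|-\sqrt E\big|\le3$ with probability above $0.99$. Phase noise preserves moduli. So the Gaussian outcome $\hat w_*$ of $\rho_{\hat f}$ lies in this annulus with probability above $0.8$.

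Every line meets the annulus in a set of length $O(E^{1/4})$. Conditioning on the coordinate along the minor axis of $\hat w_*$ shows that its largest standard deviation is $O(E^{1/4})$. Its mean therefore has modulus $(1+o(1))\sqrt E$, and $|\mathbb Ee^{i\arg\hat w_*}|=1-o(1)$.

Under $\varrho$, the phase of $z_*$ is within $o(1)$ of uniform. Comparing $\mathbb Ee^{i\arg z_*}$ in the two states gives
$$
(1-o(1))\,e^{-\hat\Gamma_{**}/2}\le\tfrac15+o(1),
$$
so $\hat\Gamma_{**}\ge1$.

The test thus accepts LWE samples with probability at least $2/3-o(1)$, and uniform samples with probability at most $1/2$. This contradicts the LWE assumption. ∎
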